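\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cB}{\mathcal B}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ps}{\mathrm{ps}}

\title{Minimax Quantum State Tomography with Abstention\\in a Known Trace-Distance Ball}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
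An unknown $d$-dimensional state is promised to be within trace distance $R$ of a known state $\rho$. We ask how well it can be estimated if the estimator may abstain and its error is evaluated conditionally on giving an answer. Let $\lambda_1\ge\cdots\ge\lambda_d$ be the eigenvalues of $\rho$, and put $W=(\sum_{i\ge2}\lambda_i^{1/3})^3+d^2R$. Suppose that the acceptance probability is only required to be positive throughout the ball, so that it may be extremely small. Then, for $d\ge2$, $0<R\le1$, and $n\ge1$ copies, the minimax conditional expected trace distance is
\[
 \Theta\!\left(\min\left\{R,\sqrt{\frac{R\,(W+\sqrt W)}{n}}\right\}\right),
\]
with universal constants. The lower bound holds for all collective measurements, and nonadaptive single-copy measurements attain it. At constant confidence and accuracy $\varepsilon\le c_0R$, abstention therefore multiplies the number of copies in one attempt by $O(R)$ at every center. At the maximally mixed center we also determine the price of this saving. If the acceptance probability must be at least $e^{-s}$, the risk is $\Theta(\min\{R,d/\sqrt{n_s}\})$, where $n_s=n+\sqrt{n\min\{s,n\}}/R$.
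\end{abstract}
\noindent\textbf{Index terms:} Quantum state tomography, abstention, postselection, local minimax estimation, trace distance.

\section{Introduction}

Consider a source whose output $\sigma$ is known to satisfy
\[
 T(\sigma,\rho)\le R,
\]
where $\rho$ is a given state and $T(\sigma,\rho)=\frac12\norm{\sigma-\rho}_1$. Li~\cite{Li} determined the cost of tomography under this promise. At constant confidence and accuracy $\varepsilon\le c_0R$, it is $\Theta(\Gamma/\varepsilon^2)$ copies, with
\[
 \Gamma=d(\Tr\sqrt\rho)^2+d^2R.
\]
The measurement attaining this rate ignores $\rho$. Moreover, the first term of $\Gamma$ persists as the ball shrinks. Around the maximally mixed state, even a very small ball requires the same $\Theta(d^2/\varepsilon^2)$ copies as the whole state space~\cite{OW,HHJWY}.

We ask what the promise is worth to an estimator that may abstain. Such an estimator either announces a state or declares the attempt inconclusive. For every state in the ball, its answer must be accurate conditionally on being given. This is the tomographic form of a model used in probabilistic metrology and postselected hypothesis testing~\cite{Fiurasek,Gendra,RLW}. The minimax risk in this model is the best accuracy that any heralded event on $n$ copies can guarantee, however rare the event is.

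Our main result is that $\Gamma$ is then replaced by $R\Lambda$, where
\begin{equation}\label{eq:Lambda}
 \Lambda=W+\sqrt W,\qquad
 W=\Big(\sum_{i=2}^d\lambda_i^{1/3}\Big)^3+d^2R,
\end{equation}
and $\lambda_1\ge\cdots\ge\lambda_d$ are the eigenvalues of $\rho$. The radius now multiplies the whole coefficient. The spectrum enters through cube roots, with the largest eigenvalue removed, and the ambient dimension no longer multiplies the spectral term. Theorem~\ref{thm:main} gives the risk for every center, radius, and sample size, and shows that single-copy measurements attain it. It places no positive lower limit on the acceptance probability. Theorem~\ref{thm:tradeoff} gives the risk for every such limit when the center is maximally mixed.

The converse cannot rest on the indistinguishability of neighboring states, because postselection can make the Fisher information at a given point arbitrarily large~\cite{CYY,JA}. We bound the conditional information by the second derivative of the logarithm of the acceptance probability. The gradient of this logarithm is a positive matrix with a fixed normalization, and integration by parts over the ball turns that constraint into a bound on the average information. For achievability, we show that abstention can sample from exponential families whose natural parameter is $\sigma-\rho$, and we choose families on matrix balls that have explicit unbiased estimators.

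Section~\ref{sec:model} contains the statements and their relation to earlier work, and Section~\ref{sec:facts} contains the tools. The lower and upper bounds are proved in Sections~\ref{sec:lower} and~\ref{sec:upper}. Section~\ref{sec:tradeoff} treats the acceptance probability and the copy complexity.

\section{Problem setting and main results}\label{sec:model}

\subsection{Statistical experiment and conditional loss}

Let $\cB_R(\rho)$ be the set of density matrices on $\mathbb C^d$ within trace distance $R$ of $\rho$. A procedure is a POVM on $(\mathbb C^d)^{\otimes n}$ whose outcome is either a density matrix $\widehat\sigma$ or an abstention symbol. It may depend on $\rho$ and $R$, and its running time is unrestricted. If $M$ is the total effect of the outcomes other than abstention, the acceptance probability is
\[
 Z(\sigma)=\Tr(M\sigma^{\otimes n}).
\]
We always require $Z>0$ on $\cB_R(\rho)$. The postselected minimax risk is
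\[
 \cR^{\ps}_n(\rho,R)=\inf\ \sup_{\sigma\in\cB_R(\rho)}
 \E_\sigma[\,T(\widehat\sigma,\sigma)\mid\text{accept}\,],
\]
where the infimum is over procedures. For $s\ge0$, define $\cR_{n,s}(\rho,R)$ in the same way, allowing only procedures with $Z\ge e^{-s}$ on the ball. Thus $\cR_{n,0}$ is the risk studied in~\cite{Li}. Let $N^{\ps}(\rho,R,\varepsilon)$ be the least $n\ge1$ for which some procedure has error at most $\varepsilon$ with conditional probability at least $2/3$ at every state of the ball.

The letters $c,C$ denote positive universal constants that may change from line to line, and $\asymp$ denotes equality up to such constants. With $\Lambda$ as in~\eqref{eq:Lambda}, set
\[
 q_n=\min\{R,\sqrt{R\Lambda/n}\}.
\]

\begin{theorem}[Local minimax risk with abstention]\label{thm:main}
For every $d\ge2$, every state $\rho$ on $\mathbb C^d$, every $0<R\le1$, and every $n\ge1$,
\[
 c\,q_n\le\cR_n^{\ps}(\rho,R)\le C\,q_n .
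\]
The upper bound is attained by choosing one two-outcome measurement at random and applying it separately to each copy. In addition, for every procedure there is a state $\sigma\in\cB_R(\rho)$ with
\begin{equation}\label{eq:problower}
 \Prb_\sigma\{T(\widehat\sigma,\sigma)\ge c\,q_n\mid\text{\rm accept}\}\ge1/20 .
\end{equation}
\end{theorem}

\begin{corollary}[Copy complexity]\label{cor:copies}
There is a universal $c_0>0$ such that, for $d,\rho,R$ as above and $0<\varepsilon\le c_0R$,
\[
 N^{\ps}(\rho,R,\varepsilon)\asymp R\Lambda/\varepsilon^2 .
\]
\end{corollary}

\begin{theorem}[Acceptance tradeoff at the maximally mixed center]\label{thm:tradeoff}
For every $d\ge2$, $0<R\le1$, $n\ge1$, and $s\ge0$,
\[
 \cR_{n,s}(I/d,R)\asymp\min\Big\{R,\frac d{\sqrt{n_s}}\Big\},
 \qquad n_s=n+\frac{\sqrt{n\min\{s,n\}}}{R}.
\]
\end{theorem}

All three statements count the copies in one attempt. They do not assert a saving when inconclusive attempts are also charged; see Combes \emph{et al.}~\cite{CFJC} for the limits of postselection under that accounting.

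\subsection{Consequences and representative centers}

H\"older's inequality gives $W\le\Gamma$, and hence $\Lambda\le2\Gamma$. The ratio of the copy complexities with and without abstention is therefore of order $R\Lambda/\Gamma\le2R$ at every center. The following table lists the coefficient of $\varepsilon^{-2}$, up to constants, for $\varepsilon\le c_0R$ and constant confidence.

\begin{center}
\begin{tabular}{lll}
\toprule
Center & Without abstention~\cite{Li} & With abstention\\
\midrule
Maximally mixed & $d^2$ & $d^2R$\\
Normalized projector of rank $r\ge2$ & $dr+d^2R$ & $r^2R+d^2R^2$\\
$\lambda_j\propto j^{-2}$ & $d\log^2(d+1)+d^2R$ & $dR+d^2R^2$\\
$\lambda_j\propto j^{-3}$ & $d+d^2R$ & $R\log^3(d+1)+d^2R^2$\\
Pure & $d+d^2R$ & $dR^{3/2}+d^2R^2$\\
\bottomrule
\end{tabular}
\end{center}

The last two centers are equally hard without abstention but have different rates with it. The term $\sqrt W$ matters only for small balls around nearly pure centers, and it produces the exponent $3/2$ in the last row.

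For $R=1$ the ball is the whole state space. In that case Corollary~\ref{cor:copies} shows that the $\Omega(d^2/\varepsilon^2)$ bound of~\cite{HHJWY} survives arbitrary postselection. On the other hand, postselection lowers the cost of single-copy tomography from order $d^3/\varepsilon^2$~\cite{CHLLS} to order $d^2/\varepsilon^2$.

Theorem~\ref{thm:tradeoff} also prices intermediate savings at $I/d$. To reach conditional risk $\varepsilon\le cR$ with $d^2/(g\varepsilon^2)$ copies, where $C\le g\le c/R$, the least possible acceptance exponent is $s\asymp g\,d^2R^2/\varepsilon^2$.

\subsection{Comparison with existing guarantees}

\paragraph{Estimation with abstention.}
Fiur\'a\v sek~\cite{Fiurasek} studied state estimation with an inconclusive outcome for covariant families of pure states. The closest antecedent of our rates is the work of Gendra \emph{et al.}~\cite{Gendra}. They estimate the direction of a qubit whose Bloch vector has known length $r$, under average fidelity. As $n\to\infty$, abstention multiplies the effective sample size by up to $1/r$, and they compute the corresponding acceptance exponent. Theorem~\ref{thm:tradeoff} agrees with their scaling when $d=2$. It holds in every dimension and at every sample size, with the spectrum of $\sigma$ unknown. We know of no earlier counterpart of the spectral coefficient in Theorem~\ref{thm:main}.

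\paragraph{Postselected information and testing.}
Chiribella, Yang, and Yao~\cite{CYY} observe that a filter can make the pointwise Cram\'er--Rao bound arbitrarily small. They recover the Heisenberg limit for one-parameter families of pure states by averaging over a prior. Jenne and Arvidsson-Shukur~\cite{JA} prove unbounded pointwise amplification for several parameters. Our converse also averages over a prior, but it must do so for mixed states, inside a prescribed ball, and with weights adapted to the spectrum. Regula, Lami, and Wilde~\cite{RLW} solve binary postselected testing and show that product measurements are optimal for it. Their error exponents are linear in a small perturbation of a full-rank state. The dependence $R/\varepsilon^2$ found here reflects the need to be accurate throughout the ball.

\paragraph{Borrowed ingredients.}
We use the regularized center and the nearest-point decoding of~\cite{Li}. Testing the error against the true perturbation is the dual witness of Acharya \emph{et al.}~\cite{ADLY}, to which Li added spectral weights. Fisher information averaged over smooth priors is used for tomography without abstention in~\cite{NZ}. Our integrations by parts are of Stein's type~\cite{Stein}. The sampling law in the upper bound has the form of the exponential mechanism~\cite{MT}, and its implementation uses a power-series device familiar from Bernoulli factories~\cite{KO}. The main new steps are the information bound of Lemma~\ref{lem:row} and the block estimators of Section~\ref{sec:upper}.

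\subsection{Proof strategy}

The following heuristic explains the cube roots; the proofs do not rely on it. An effect proportional to $\diag(y_i^{-2})$ has weight $\sum_i\lambda_i/y_i^2$ on the center, and positivity lets it probe entry $(i,j)$ with strength $1/(y_iy_j)$. The cost of resolving all entries is then about $(\sum_i\lambda_i/y_i^2)\sum_{i<j}y_iy_j$. This suggests $y_i=\lambda_i^{1/3}$, with a different choice for a dominant eigenvalue.

For the converse, we perturb the off-diagonal entries of a regularized center using these weights. Let $G\succeq0$ be the gradient of $\log Z$. One integration by parts bounds the information about row $i$ by an entry $e_i^TGv$, where $v$ is built from the perturbation of that row. Positivity reduces this to $v^TGv$. The difficulty is that the procedure could align $G$ with $v$. We exclude this by integrating by parts in the \emph{other} rows, which are also unknown. That step bounds $v^TGv$ by the information about row $i$ again, and the resulting inequality can be solved.

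For the upper bound, we divide the spectrum into dyadic bands. Some pairs of bands are estimated separately. The remaining pairs are grouped by their column band, so that they share copies. The grouping is chosen so that a large perturbation in one block cannot spoil the estimates of the other blocks.

\section{Preliminaries}\label{sec:facts}

\subsection{Matrix norms}

We use the duality $\norm A_1=\max_{\norm U_\op\le1}|\Tr U^\dagger A|$ and the row bound $\norm A_1\le\sum_i\norm{A_{i,:}}_2$. If the $\Pi_k$ are mutually orthogonal projectors, $h\ge0$ is an integer, and $(w_l)$ is a probability vector, then
\begin{equation}\label{eq:blocks}
 \sum_k\norm{\Pi_kA\Pi_{k+h}}_1\le\norm A_1,\qquad
 \sum_l\sqrt{w_l}\,\norm{A\Pi_l}_1\le\norm A_1 .
\end{equation}
Both follow from duality, because $\sum_k\Pi_kU_k\Pi_{k+h}$ and $\sum_l\sqrt{w_l}\,U_l\Pi_l$ are contractions whenever all the $U_k$ are.

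Lata\l a's theorem~\cite{Latala} states that a real matrix with independent centered entries satisfies
\begin{equation}\label{eq:latala}
 \E\norm A_\op\le C\Big[\max_i\Big(\sum_j\E A_{ij}^2\Big)^{1/2}
 +\max_j\Big(\sum_i\E A_{ij}^2\Big)^{1/2}
 +\Big(\sum_{i,j}\E A_{ij}^4\Big)^{1/4}\Big].
\end{equation}

\subsection{The logarithm of the acceptance probability}

Fix a procedure. Its accepting part can be written as $M_\omega\,m(d\omega)$, where $m$ is a finite measure, $M_\omega\succeq0$, and $\Tr M_\omega=1$. For every positive definite $\sigma$, normalized or not, the conditional outcome density $p_\sigma(\omega)=\Tr(M_\omega\sigma^{\otimes n})/Z(\sigma)$ is positive and smooth in $\sigma$. For Hermitian $V$, let $\partial_V$ denote the derivative along $\sigma+tV$. Define the conditional Fisher information $F(V)$ and the Hermitian gradient $G$ by
\[
 F(V)=\int\frac{(\partial_Vp_\sigma)^2}{p_\sigma}\,dm,
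 \qquad \partial_V\log Z=\Tr GV .
\]

\begin{lemma}[Conditional information]\label{lem:logZ}
At every $\sigma\succ0$ we have $G\succeq0$, $\Tr G\sigma=n$, and
\begin{equation}\label{eq:fisher}
 F(V)\le\partial_V^2\log Z+\Tr(GV\sigma^{-1}V).
\end{equation}
If also $\Tr\sigma=1$, $\Tr V=0$, and $Z(\sigma)\ge e^{-s}$, then
\begin{equation}\label{eq:gradient}
 \Tr GV\le\sqrt{2ns}\,\norm{\sigma^{-1/2}V\sigma^{-1/2}}_\op .
\end{equation}
\end{lemma}

\begin{proof}
The function $Z$ is nondecreasing in positive semidefinite directions and homogeneous of degree $n$. This gives the first two claims.

Put $A=\sigma^{-1/2}V\sigma^{-1/2}$ and $\sigma_t=\sigma^{1/2}e^{tA}\sigma^{1/2}$. The first two derivatives of $\sigma_t$ at zero are $V$ and $V\sigma^{-1}V$. Diagonalizing $A$ shows that $f_\omega(t)=\Tr(M_\omega\sigma_t^{\otimes n})$ is a nonnegative combination of exponentials in $t$. It is therefore log-convex, so $(f_\omega')^2\le f_\omega f_\omega''$. The same holds for $f(t)=Z(\sigma_t)=\int f_\omega\,dm$. At $t=0$,
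\[
 F(V)=\frac1f\int\frac{(f_\omega')^2}{f_\omega}\,dm-\Big(\frac{f'}f\Big)^2
 \le\frac{f''}f-\Big(\frac{f'}f\Big)^2=(\log f)'' ,
\]
and the chain rule gives~\eqref{eq:fisher}.

Under the additional assumptions $\Tr\sigma A=0$, so Hoeffding's lemma gives $\Tr\sigma_t\le\exp(t^2\norm A_\op^2/2)$. Since $M\preceq I$, we have $f(t)\le(\Tr\sigma_t)^n$. Convexity then yields, for $t>0$,
\[
 t\Tr GV\le\log f(t)-\log f(0)\le nt^2\norm A_\op^2/2+s .
\]
Dividing by $t$ and taking the infimum proves~\eqref{eq:gradient}.
\end{proof}

\section{A uniform lower bound from the acceptance probability}\label{sec:lower}

Fix an arbitrary procedure and work in an eigenbasis of $\rho$.

\subsection{Regularize the center and choose the weights}

As in~\cite{Li}, let $\rho_0=(1-R/2)\rho+(R/2)I/d=\diag(\mu_1,\ldots,\mu_d)$. Then $T(\rho_0,\rho)\le R/2$, the $\mu_i$ are nonincreasing, and $\mu_i\ge\max\{\lambda_i/2,R/(2d)\}$. Define
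\[
 y_j=\mu_j^{1/3}\ \ (j\ge2),\qquad Y=\sum_{j\ge2}y_j,\qquad
 y_1=\sqrt{\mu_1/Y},\qquad L=y_1+Y,\qquad \Omega=\sum_{i<j}y_iy_j .
\]
The definitions immediately give
\begin{equation}\label{eq:weights}
 R\le2dy_d^3,\qquad Y\ge dy_d/2,\qquad y_i^3/\mu_i\le L/Y\quad(1\le i\le d).
\end{equation}
We also have
\begin{equation}\label{eq:size}
 \Omega\ge YL/4,\qquad Y^2L\ge c\Lambda .
\end{equation}
For the first inequality, note that $\Omega\ge Y[y_1+(Y-y_2)/2]$. This suffices if $y_2\le Y/2$. Otherwise $y_1\ge\sqrt{y_2^3/Y}\ge Y/3$, so that $y_1\ge L/4$.

For the second, $Y^3$ is at least $\frac12(\sum_{j\ge2}\lambda_j^{1/3})^3$ and at least $d^2R/16$. Hence $Y^3\ge W/18$. Now $Y^2L=Y^3+\sqrt{\mu_1Y^3}$, and either $\mu_1\ge1/2$ or $Y^3\ge1-\mu_1\ge1/2$. In both cases $Y^2L\ge(Y^3+\sqrt{Y^3})/3$.

\subsection{Construct the family and the prior}

Let $E_{ij}=e_ie_j^T+e_je_i^T$ and $\kappa=aR/(L\sqrt Y)$, where the constant $a$ is fixed below. For a real array $x=(x_{ij})_{i<j}$, put
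\[
 X(x)=\kappa\sum_{i<j}y_i\sqrt{y_j}\,x_{ij}E_{ij},\qquad
 S(x)=\sum_{i<j}\sqrt{y_j/Y}\,x_{ij}E_{ij},\qquad
 \sigma_x=\rho_0+X(x).
\]
By row $i$ of an array we mean the entries $x_{ij}$ with $j>i$. We control the family with the following norm, which does not depend on $a$:
\[
 \norm x_*=\max\Big\{\frac{\norm{X(x)}_1}{aR},\
 \frac{\norm{\rho_0^{-1/2}X(x)\rho_0^{-1/2}}_\op}{a},\ \norm{S(x)}_\op\Big\}.
\]

\begin{lemma}[Size of the perturbations]\label{lem:norm}
Every array satisfies $\norm x_*\le6\norm x_2$. If $x$ is supported on one row and its entries lie in $[-1,1]$, then $\norm x_*\le6$. If the entries are independent and centered with $\E x_{ij}^4\le3$, then $\E\norm x_*\le C$.
\end{lemma}

\begin{proof}
By the row bound, the first term of the maximum is at most
\[
 2\sum_i\frac{y_i}L\Big(\sum_{j>i}\frac{y_j}Yx_{ij}^2\Big)^{1/2},
\]
and all three claims follow for this term.

Since $y_i/\sqrt{\mu_i}\le y_d^{-1/2}$ for every $i$, the coefficient of $x_{ij}E_{ij}$ in the second term is at most $R/(Yy_d)^{3/2}$. By~\eqref{eq:weights}, this is at most $6/\sqrt d$. For the third term, we use $(j-1)y_j\le Y$ for $j\ge2$. It shows that the squared coefficients $y_j/Y$ above the diagonal have row and column sums at most one, and that $\sum_{i<j}(y_j/Y)^2\le1$.

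For these two terms, the first claim now follows by passing to the Hilbert--Schmidt norm. The second follows from $\norm{e_iv^T+ve_i^T}_\op=\norm v_2$ for $v\perp e_i$. The third follows by applying~\eqref{eq:latala} to the upper triangular part.
\end{proof}

Let $\gamma,\xi,\zeta$ be independent arrays with independent entries. The entries of $\gamma$ are standard Gaussian, those of $\xi$ have density $\frac34(1-t^2)$ on $[-1,1]$, and those of $\zeta$ are uniform on $[-1,1]$. With $\tau(t)=(1-t^2)/4$, direct integration gives, for smooth $f$,
\begin{equation}\label{eq:stein}
 \E[\xi_{ij}f(\xi_{ij})]=\E[\tau(\xi_{ij})f'(\xi_{ij})],\qquad
 \E[1/\tau(\xi_{ij})]=6 .
\end{equation}
By Lemma~\ref{lem:norm}, there is a universal $K\ge12$ such that each of the three arrays lies in $\cK=\{x:\norm x_*\le K\}$ with probability at least $0.99$. Set $a=1/(12K)$. Then
\begin{equation}\label{eq:domain}
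 \sigma_x\succeq\rho_0/2\quad\text{and}\quad\sigma_x\in\cB_R(\rho)
 \qquad\text{whenever }\norm x_*\le6K .
\end{equation}

Let $F_{ij}(x)$ be the Fisher information of the conditional outcome law at $\sigma_x$ with respect to $x_{ij}$. Write $\cE=\{\gamma\in\cK,\ \xi\in\cK\}$, and define the weighted average information
\begin{equation}\label{eq:Phi}
 \Phi=\sup_{z\in\cK}\ \frac1\Omega\sum_{i<j}y_iy_j\,
 \E\big[\one_\cE\,\tau(\xi_{ij})\,F_{ij}(z+\gamma+\xi)\big].
\end{equation}

\subsection{Small average information forces a large error}

\begin{lemma}[Weighted decoding]\label{lem:decode}
At some state of the ball, the error is at least $cR\min\{1,\Phi^{-1/2}\}$ with conditional probability at least $1/20$.
\end{lemma}

\begin{proof}
Put $\eta=\min\{1,1/(30\sqrt\Phi)\}$, $x=\gamma+\xi+\eta\zeta$, and $\cG=\cE\cap\{\zeta\in\cK\}$. On $\cG$, draw $\widehat\sigma$ from the conditional outcome law at $\sigma_x$. Acceptance therefore does not reweight the prior.

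Given $(\widehat\sigma,\gamma,\xi)$, let $\widehat\zeta$ minimize $\norm{\widehat\sigma-\sigma_{\gamma+\xi+\eta\widehat\zeta}}_1$ over arrays with entries in $[-1,1]$, taking the minimizer of least Euclidean norm. Since $\zeta$ is a candidate, $\eta\norm{X(\zeta-\widehat\zeta)}_1\le4T(\widehat\sigma,\sigma_x)$. Define
\[
 A=\frac1\Omega\sum_{i<j}y_iy_j\,\zeta_{ij}(\zeta_{ij}-\widehat\zeta_{ij})\le2 .
\]
We have $\Tr[S(\zeta)X(\zeta-\widehat\zeta)]=2\kappa\Omega A/\sqrt Y$, and $2\kappa\Omega/\sqrt Y\ge aR/2$ by~\eqref{eq:size}. As $\norm{S(\zeta)}_\op\le K$ on $\cG$, duality gives
\begin{equation}\label{eq:witness}
 T(\widehat\sigma,\sigma_x)\ge\frac{\eta aR}{8K}\,A\qquad\text{on }\cG .
\end{equation}

Fix a pair $i<j$ and values of $\gamma,\xi$ in $\cK$. For $\zeta\in\cK$, let $h(\zeta)$ be the mean of $\widehat\zeta_{ij}$ over $\widehat\sigma$. Then $|h|\le1$, and Cauchy--Schwarz gives $|\partial h/\partial\zeta_{ij}|\le\eta\sqrt{F_{ij}(x)}$. Let $\zeta'$ be $\zeta$ with the sign of this entry reversed. Since $\zeta'$ has the same law as $\zeta$,
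\begin{align*}
 \E_\zeta[\one_{\zeta\in\cK}\,\zeta_{ij}h(\zeta)]
 &\le0.01+\tfrac12\E_\zeta\big[\one_{\zeta,\zeta'\in\cK}\,|h(\zeta)-h(\zeta')|\big]\\
 &\le0.01+\eta\,\E_\zeta\big[\one_{\zeta\in\cK}\sqrt{F_{ij}(x)}\big].
\end{align*}
The second step integrates the derivative along the segment from $\zeta'$ to $\zeta$. This segment lies in the convex set $\cK$, and $\zeta_{ij}$ has density $1/2$.

Also, $\E[\one_\cG\zeta_{ij}^2]\ge1/3-0.03$. We average over $\gamma,\xi$ and over the pairs, and apply Cauchy--Schwarz with the second identity in~\eqref{eq:stein}. This gives
\[
 \E[\one_\cG A]\ge0.29-\eta\sqrt{6\Phi}\ge0.2 .
\]
Because $A\le2$, the event $\cG\cap\{A\ge0.1\}$ has probability at least $1/20$. The lemma follows from~\eqref{eq:witness} and~\eqref{eq:domain}.
\end{proof}

\subsection{Bound the information in one row}

Fix $z\in\cK$ and put $x=z+\gamma+\xi$. Write $\psi(x)=\log Z(\sigma_x)$ and $\partial_{ij}=\partial/\partial x_{ij}$. All matrices in the family are real, so we may replace $G$ by its real part, which is again positive semidefinite. With $c_{ij}=\kappa y_i\sqrt{y_j}$, Lemma~\ref{lem:logZ} and~\eqref{eq:domain} give, for $\norm x_*\le6K$,
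\begin{equation}\label{eq:G}
 \partial_{ij}\psi=2c_{ij}G_{ij},\qquad \sum_i\mu_iG_{ii}\le2n .
\end{equation}
For $i<d$, define matrices indexed by $j,l>i$:
\[
 H^{(i)}_{jl}=\partial_{ij}\partial_{il}\psi,\qquad
 B^{(i)}_{jl}=2c_{ij}c_{il}\Big(\delta_{jl}\frac{G_{ii}}{\mu_j}+\frac{G_{jl}}{\mu_i}\Big).
\]
If $V=e_iv^T+ve_i^T$ with $v\perp e_i$, then
$V\sigma_x^{-1}V\preceq2(v^T\rho_0^{-1}v)\,e_ie_i^T+2vv^T/\mu_i$.
Hence~\eqref{eq:fisher} and $G\succeq0$ imply
\begin{equation}\label{eq:psd}
 B^{(i)}\succeq0,\qquad H^{(i)}+B^{(i)}\succeq0,\qquad
 F_{ij}\le H^{(i)}_{jj}+B^{(i)}_{jj}.
\end{equation}
The correction terms are small. By~\eqref{eq:weights} and~\eqref{eq:G},
\begin{equation}\label{eq:B}
 \sum_{i<j}y_iy_jB^{(i)}_{jj}
 =2\kappa^2\sum_{i<j}\frac{y_i^3}{\mu_iy_j}(\mu_iG_{ii}+\mu_jG_{jj})
 \le\frac{4\kappa^2Ldn}{Yy_d}
 \le\frac{nR^2d}{Y^3y_d}\le\frac{8nR}Y .
\end{equation}

We need cutoffs that keep $x$ in the range of~\eqref{eq:domain} and do not depend on row $i$ of $\xi$. Let
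\[
 \chi=\chi(\gamma)=\min\{1,(2-\norm\gamma_*/K)_+\}.
\]
By Lemma~\ref{lem:norm}, $\chi$ is Lipschitz with $\norm{\nabla\chi}_2\le6/K$ almost everywhere. Therefore
\begin{equation}\label{eq:cutoff}
 \norm{\chi\gamma}_*\le2K,\qquad \norm{\nabla\chi}_*\le36/K\le K/2 .
\end{equation}
Let $\xi^{(i)}$ be $\xi$ with row $i$ set to zero. Let $\cE_i$ be the event that $\norm\gamma_*<2K$ and $\norm{\xi^{(i)}}_*\le K+6$, and write $\E_i[\,\cdot\,]=\E[\one_{\cE_i}\,\cdot\,]$. Lemma~\ref{lem:norm} shows that $\cE\subseteq\cE_i$ and that $\norm x_*\le5K$ on $\cE_i$. Define the finite nonnegative numbers
\[
 f_i=\E_i\Big[\chi\sum_{j>i}y_j\tau(\xi_{ij})\big(H^{(i)}_{jj}+B^{(i)}_{jj}\big)\Big],\qquad
 b_i=\E_i\sum_{j>i}y_jB^{(i)}_{jj},\qquad g_i=\E_iG_{ii}.
\]

\begin{lemma}[Information in one row]\label{lem:row}
For every $i<d$,
\[
 f_i\le3b_i+4\kappa y_i\sqrt{2ng_i}+6K\kappa\sqrt Y\,y_i^2g_i .
\]
\end{lemma}

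\begin{proof}
Drop the superscript $(i)$, and write $\tau_j=\tau(\xi_{ij})$ and $v=\sum_{j>i}y_j^{3/2}\xi_{ij}e_j$. Neither $\chi$ nor $\cE_i$ depends on row $i$ of $\xi$. Thus~\eqref{eq:stein} and~\eqref{eq:G} give
\[
 \E_i\Big[\chi\sum_{j>i}y_j\tau_jH_{jj}\Big]
 =\E_i\Big[\chi\sum_{j>i}y_j\xi_{ij}\,\partial_{ij}\psi\Big]
 =2\kappa y_i\,\E_i[\chi\,e_i^TGv].
\]
Since $G\succeq0$, Cauchy--Schwarz yields
\begin{equation}\label{eq:step1}
 f_i\le b_i+2\kappa y_i\sqrt{g_i}\,\big(\E_i[\chi^2v^TGv]\big)^{1/2}.
\end{equation}

By~\eqref{eq:G}, the diagonal terms of $v^TGv$ sum to at most $2n$, and the other terms sum to
\begin{equation}\label{eq:offdiag}
 \frac1\kappa\sum_{i<j<l}\sqrt{y_j}\,y_l\,\xi_{ij}\xi_{il}\,\partial_{jl}\psi ,
\end{equation}
where $i$ is fixed. Apply~\eqref{eq:stein} to $\xi_{ij}$ and to $\xi_{il}$, and then integrate by parts in the Gaussian variable $\gamma_{jl}$. With $u=\chi\gamma-2\nabla\chi$, we obtain
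\[
 \E_i[\chi^2\xi_{ij}\xi_{il}\,\partial_{jl}\psi]
 =\E_i[\chi^2\tau_j\tau_l\,\partial_{jl}H_{jl}]
 =\E_i[\chi\,\tau_j\tau_l\,u_{jl}H_{jl}].
\]
There is no boundary term, because $\chi$ vanishes when $\norm\gamma_*\ge2K$.

Let $D=\diag(\tau_j\sqrt{y_j})_{j>i}$, and let $S'$ be the restriction of $S(u)$ to the indices above $i$. The matrix $S'$ has zero diagonal. Hence the $\E_i$-mean of $\chi^2$ times~\eqref{eq:offdiag} equals
\[
 \frac{\sqrt Y}{2\kappa}\,\E_i\big[\chi\Tr(S'DHD)\big].
\]
By~\eqref{eq:cutoff}, $\norm{S'}_\op\le3K$. By~\eqref{eq:psd}, $\norm{DHD}_1\le\Tr D(H+B)D+\Tr DBD$. Using $\tau_j^2\le\tau_j\le1$, we conclude that
\[
 \E_i[\chi^2v^TGv]\le2n+\frac{3K\sqrt Y}{2\kappa}(f_i+b_i).
\]
Substitution into~\eqref{eq:step1} gives
\[
 f_i\le b_i+2\kappa y_i\sqrt{2ng_i}
 +\big(6K\kappa\sqrt Y\,y_i^2g_i\,(f_i+b_i)\big)^{1/2}.
\]
The last term is at most $(f_i+b_i)/2+3K\kappa\sqrt Y\,y_i^2g_i$. Rearranging proves the lemma.
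\end{proof}

\subsection{Complete the lower bound}

Every $\cE_i$ is contained in $\{\norm x_*\le5K\}$. Therefore~\eqref{eq:G} and~\eqref{eq:B} give $\sum_i\mu_ig_i\le2n$ and $\sum_iy_ib_i\le8nR/Y$. From~\eqref{eq:weights} we have $\sum_iy_i^4/\mu_i\le L^2/Y$, and hence
\[
 \sum_iy_i^2\sqrt{g_i}\le\sqrt{2n}\,\frac L{\sqrt Y},\qquad
 \sum_iy_i^3g_i\le\frac{2nL}Y .
\]
Multiply the bound of Lemma~\ref{lem:row} by $y_i$ and sum. Since $\kappa L/\sqrt Y=aR/Y$, we obtain $\sum_iy_if_i\le CnR/Y$ for every $z\in\cK$.

The cutoff $\chi$ equals one on $\cE$, so~\eqref{eq:psd} shows that the sum in~\eqref{eq:Phi} is at most $\sum_iy_if_i$. With~\eqref{eq:size}, this gives
\[
 \Phi\le\frac{CnR}{Y\Omega}\le\frac{CnR}{\Lambda}.
\]
Lemma~\ref{lem:decode} now proves~\eqref{eq:problower}, and with it the lower bound on $\cR_n^{\ps}$.

\section{Upper bounds from exponential tilting}\label{sec:upper}

Write $\Delta=\sigma-\rho$, so that $\norm\Delta_1\le2R$. We continue to use an ordered eigenbasis of $\rho$.

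\subsection{Sampling a tilted law by abstaining}

A \emph{tilt} consists of a probability measure $\nu$, a measurable family of Hermitian matrices $\theta(u)$, and a nonzero matrix $D\succeq0$ with $-D\preceq\theta(u)\preceq D$ for all $u$. Its law at $\sigma$ is the probability measure
\[
 \nu_\sigma(du)\propto e^{\Tr\theta(u)\Delta}\,\nu(du),
\]
and its \emph{cost} is $\sup_{\sigma\in\cB_R(\rho)}\Tr D\sigma$. Finitely many tilts can be combined by taking the product of their measures and adding their matrices. The combined law is the product of the individual laws, and the combined cost is at most the sum of the costs.

\begin{lemma}[Implementing a tilt]\label{lem:tilt}
If a tilt has cost at most $n/4$, then $n$ copies suffice to output $u$, with positive acceptance probability, from a conditional law bounded by $2\nu_\sigma$, for every $\sigma\in\cB_R(\rho)$. Each copy undergoes the same randomly chosen two-outcome measurement.
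\end{lemma}

\begin{proof}
Draw $u\sim\nu$, and put $A=D+\theta(u)$ and $t=2\norm D_\op$. Measure every copy with $\{A/t,I-A/t\}$. Let $O_k$ indicate that the first $k$ copies all give the first outcome, with $O_0=1$. Accept $u$ with probability
\[
 e^{-t-\Tr A\rho}\sum_{k=0}^n\frac{t^kO_k}{k!}\le1 .
\]
Since $\E O_k=(\Tr A\sigma/t)^k$, the acceptance probability given $u$ equals
\[
 e^{-t+\Tr D\Delta}\;e^{\Tr\theta(u)\Delta}\;
 \Prb\{\operatorname{Poisson}(\Tr A\sigma)\le n\}.
\]
The first factor does not depend on $u$. The last lies in $[1/2,1]$ by Markov's inequality, because $\Tr A\sigma\le2\Tr D\sigma\le n/2$.
\end{proof}

\subsection{An unbiased estimator for one block}

\begin{lemma}[Block estimator]\label{lem:block}
Let $J',J$ be nonempty index sets of size at most $b$, and let $\Delta'$ be the $J'\times J$ block of $\Delta$. Let $r=\diag(r_i)_{i\in J'}\succ0$ and $0<\eta\le1$. Suppose that positive numbers $p',p$ satisfy $\sum_{i\in J'}\sigma_{ii}/r_i^2\le p'$ and $\sum_{j\in J}\sigma_{jj}\le p$ throughout the ball. There are a tilt of cost at most $8b\sqrt{p'p}/\eta^2$ and an estimator $\widehat\Delta'$ such that, under $\nu_\sigma$,
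\begin{equation}\label{eq:blockerror}
 \E\norm{(\widehat\Delta'-\Delta')_{i,:}}_2^2
 \le2\eta^2r_i(r_i+z_i)\Big(1+\frac{\norm{r^{-1}\Delta'}_1}b\Big)
 \qquad(i\in J').
\end{equation}
Here the numbers $z_i\ge0$ depend on $\sigma$ and satisfy $\sum_iz_i\le\norm{\Delta'}_1$.
\end{lemma}

\begin{proof}
Put $\beta=4b/\eta^2$. Let $\nu$ have density proportional to $\det(I-U^\dagger U)^\beta$ on the complex $J'\times J$ matrices with $\norm U_\op<1$. After padding matrices with zeros, set
\[
 \theta(U)=\beta(r^{-1}U+U^\dagger r^{-1}),\qquad
 D=\beta\big(\sqrt{p/p'}\;r^{-2}+\sqrt{p'/p}\;\Pi_J\big),
\]
where $\Pi_J$ is the coordinate projector. For every vector $v$ we have $|v^\dagger\theta v|\le2\beta\norm{r^{-1}v_{J'}}_2\norm{v_J}_2\le v^\dagger Dv$. So this is a tilt with the stated cost.

Let $\Theta=r^{-1}\Delta'$, $Q=(I-U^\dagger U)^{-1}$, and $P=(I-UU^\dagger)^{-1}=I+UQU^\dagger$. The estimator is
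\[
 \widehat\Delta'=rUQ .
\]
The density $\varphi$ of $\nu_\sigma$ is proportional to $\det(I-U^\dagger U)^\beta\exp(2\beta\operatorname{Re}\Tr U^\dagger\Theta)$. Its Wirtinger derivatives satisfy $\partial\log\varphi/\partial\overline U_{ij}=-\beta(UQ-\Theta)_{ij}$. Integration by parts gives
\begin{equation}\label{eq:ibp}
 \beta\,\E\big[f\,(UQ-\Theta)_{ij}\big]=\E\,\frac{\partial f}{\partial\overline U_{ij}} .
\end{equation}
We use this only when $f\det(I-U^\dagger U)$ is a polynomial in $U$ and $\overline U$. Since $\beta\ge4$, the function $f\varphi$ then extends by zero to a $C^1$ function, so there is no boundary term. Taking $f=1$ shows that $\widehat\Delta'$ is unbiased. We make three further choices of $f$.

First, the holomorphic differential of $UQ$ is $P\,(dU)\,Q$. Taking $f=\overline{(UQ-\Theta)_{ij}}$ and summing over $j$ gives
\begin{equation}\label{eq:variance}
 \E\norm{(\widehat\Delta'-\Delta')_{i,:}}_2^2=\frac{r_i^2}\beta\,\E[P_{ii}\Tr Q].
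\end{equation}

Second, taking $f=\overline U_{ij}$ and summing over $j$ gives
\[
 \E P_{ii}=1+\frac{|J|}\beta+(\Theta\,\E U^\dagger)_{ii}\le2+\frac{z_i}{r_i},
 \qquad z_i=|(\Delta'\,\E U^\dagger)_{ii}| .
\]
As $\E U$ is a contraction, $\sum_iz_i\le\norm{\Delta'}_1$.

Third, apply~\eqref{eq:ibp} at the entry $(k,l)$ with $f=P_{ii}\overline U_{kl}$, and sum over $k,l$. Since $\sum_{k,l}\overline U_{kl}\,\partial P/\partial\overline U_{kl}=PUU^\dagger P=P^2-P$, we get
\[
 \beta\,\E\big[P_{ii}(\Tr Q-|J|-\Tr\Theta U^\dagger)\big]
 =|J'||J|\,\E P_{ii}+\E(P^2-P)_{ii}.
\]
Now $(P^2)_{ii}\le\norm P_\op P_{ii}\le P_{ii}\Tr Q$, $|\Tr\Theta U^\dagger|\le\norm\Theta_1$, and $|J'|\le\beta$. Hence
\[
 (1-1/\beta)\,\E[P_{ii}\Tr Q]\le(2b+\norm\Theta_1)\,\E P_{ii}.
\]
Substituting the last two estimates into~\eqref{eq:variance}, and using $\beta-1\ge3b/\eta^2$, proves~\eqref{eq:blockerror}.
\end{proof}

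\subsection{Allocate the copies among spectral bands}

For $k\ge0$ with $2^k<d$, let $J_k=\{i\le d:2^k<i\le2^{k+1}\}$, and let $\Pi_k$ be its coordinate projector. These bands partition $\{2,\ldots,d\}$. Throughout the ball, $\Tr\Pi_k\sigma\le m_k:=\Tr\Pi_k\rho+R$. Define $W_*$ and a probability vector $(w_k)$ by
\[
 W_*^{1/3}=\sum_k(4^km_k)^{1/3},\qquad 4^km_k=w_k^3W_* .
\]
For $k\ge1$ we have $(4^k\Tr\Pi_k\rho)^{1/3}\le2^k\lambda_{2^k+1}^{1/3}\le2\sum_{i\in J_{k-1}}\lambda_i^{1/3}$, and for $k=0$ the left side is $\lambda_2^{1/3}$. Also $\sum_k(4^kR)^{1/3}\le3(d^2R)^{1/3}$. Consequently $W_*\le CW$.

Fix $0<\eta\le1$. Call a pair $k\le l$ \emph{near} if $w_kw_l\le2^{k-l}$, and \emph{far} otherwise. Every diagonal pair is near. We apply Lemma~\ref{lem:block} in three ways, always with $J=J_l$, $b=2^l$, and $p=m_l$. Thus $b\sqrt p=w_l^{3/2}\sqrt{W_*}$.

\paragraph{The first row.}
For each $l$, take $J'=\{1\}$, $r_1=R\sqrt{w_l}$, and $p'=r_1^{-2}$. The cost is at most $8w_l\sqrt{W_*}/(\eta^2R)$, and these costs sum to $8\sqrt{W_*}/(\eta^2R)$. By~\eqref{eq:blockerror}, the expected squared error on band $l$ is at most $2\eta^2(R\sqrt{w_l}+\norm{\Delta_{1,J_l}}_2)^2$. The sum over $l$ is at most $20\eta^2R^2$. The off-diagonal part of the first row therefore has expected error at most $5\eta R$ in trace norm.

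\paragraph{Near pairs.}
For each near pair, put $h=l-k$ and $R_{kl}=2^{-h/4}\sqrt{w_kw_l}\,R$. Take $J'=J_k$, $r_i=2^{-k}R_{kl}$, and $p'=4^km_k/R_{kl}^2$. The cost is at most
\[
 \frac{8W_*}{\eta^2R}\,2^{h/4}w_kw_l
 \le\frac{8W_*}{\eta^2R}\,2^{-h/4}\sqrt{w_kw_l},
\]
where the inequality uses nearness. Since $\sum_k\sqrt{w_kw_{k+h}}\le1$ for each $h$, the total cost is at most $CW_*/(\eta^2R)$.

Let $x_{kl}=\norm{\Pi_k\Delta\Pi_l}_1$. By the row bound, Cauchy--Schwarz, and~\eqref{eq:blockerror}, the expected trace-norm error on this block is at most
\[
 \eta\,\big[2(R_{kl}+x_{kl})(R_{kl}+2^{-h}x_{kl})\big]^{1/2}.
\]
For fixed $h$ we have $\sum_kR_{k,k+h}\le2^{-h/4}R$, and $\sum_kx_{k,k+h}\le2R$ by~\eqref{eq:blocks}. Cauchy--Schwarz bounds the sum of the errors at this $h$ by $5\cdot2^{-h/8}\eta R$. All near pairs together contribute at most $C\eta R$.

\paragraph{Far pairs.}
For $i\in J_k$ put $\bar r_i=2^{-k}w_kR$, so that $\sum_i\bar r_i\le R$. For each $l$, let $J'$ be the union of the bands $J_k$ for which $(k,l)$ is far, and skip $l$ if this union is empty. It has fewer than $2^l$ elements. Take $r_i=\sqrt{w_l}\,\bar r_i$. We may use
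\[
 p'=\sum_k\frac{4^km_k}{w_lw_k^2R^2}=\frac{W_*}{w_lR^2}.
\]
The cost is then at most $8w_lW_*/(\eta^2R)$, and these costs sum to at most $8W_*/(\eta^2R)$.

If $(k,l)$ is far and $i\in J_k$, then $r_i\ge2^{-k}w_kw_lR>2^{-l}R$. Hence $\norm{r^{-1}\Delta'}_1/b\le2$ throughout the ball. Let $z_{il}$ be the numbers supplied by Lemma~\ref{lem:block} for column band $l$, with $z_{il}=0$ for rows that are not used. Different values of $l$ concern disjoint columns. The expected squared error in row $i$, over all far pairs, is therefore at most
\[
 6\eta^2\,\bar r_i\Big(\bar r_i+\sum_l\sqrt{w_l}\,z_{il}\Big).
\]
By~\eqref{eq:blocks}, $\sum_{i,l}\sqrt{w_l}\,z_{il}\le\sum_l\sqrt{w_l}\,\norm{\Delta\Pi_l}_1\le2R$. The row bound and Cauchy--Schwarz show that the far pairs contribute expected trace-norm error at most $\eta\sqrt{6R\cdot3R}\le5\eta R$.

\subsection{Complete the upper bound}

Combine all these tilts. Their total cost is at most $C_1\Lambda/(4\eta^2R)$ for a universal $C_1$. Form a Hermitian matrix $\widehat\Delta$ by taking the Hermitian part of each estimated diagonal block and filling the lower blocks with adjoints. Choose its $(1,1)$ entry so that $\Tr\widehat\Delta=0$. The error in that entry is at most the total trace-norm error of the diagonal blocks. Thus $\E\norm{\widehat\Delta-\Delta}_1\le C\eta R$ under the combined law.

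Output a state nearest to $\rho+\widehat\Delta$ in trace norm, which at most doubles the error. If $n\ge C_1\Lambda/R$, choose $\eta^2=C_1\Lambda/(nR)$. Lemma~\ref{lem:tilt} then implements the estimator with conditional risk at most $C\eta R\le C\sqrt{R\Lambda/n}$. If $n<C_1\Lambda/R$, always output $\rho$. In both cases the risk is at most $Cq_n$, which completes the proof of Theorem~\ref{thm:main}.

\section{Acceptance tradeoff and copy complexity}\label{sec:tradeoff}

In the first two subsections $\rho=I/d$, and we prove Theorem~\ref{thm:tradeoff}.

\subsection{The lower bound for a given acceptance probability}

Here $\Lambda\asymp d^2$, so the case $s\ge n$ follows from Theorem~\ref{thm:main}. Let $s<n$, and consider a procedure with $Z\ge e^{-s}$ on the ball. In the notation of Section~\ref{sec:lower},
\[
 \rho_0=I/d,\qquad y_1\le y_2=\cdots=y_d=d^{-1/3},\qquad
 Y\ge d^{2/3}/2,\qquad \Omega\ge d^{4/3}/16 .
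\]
Fix $z,\xi\in\cK$ and put $x=z+\gamma+\xi$. Let $u=\chi\gamma-\nabla\chi$, $\mathsf y=\diag(y_i)$, and $V=\mathsf yX(u)\mathsf y$. By~\eqref{eq:psd}, the next-to-last bound in~\eqref{eq:B}, and one Gaussian integration by parts,
\[
 \E_\gamma\Big[\chi\sum_{i<j}y_iy_jF_{ij}\Big]
 \le\E_\gamma\sum_{i<j}y_iy_j\,u_{ij}\,\partial_{ij}\psi+\frac{8nR^2}{d^{2/3}}
 =\E_\gamma\Tr GV+\frac{8nR^2}{d^{2/3}} .
\]
The integrands are understood to vanish when $\norm\gamma_*\ge2K$.

At this center $X(u)=(aR/L)\,d^{1/3}\,\mathsf yS(u)\mathsf y$, and $\norm{S(u)}_\op\le3K$ by~\eqref{eq:cutoff}. It follows that $\norm V_\op\le Rd^{-5/3}$. The matrix $V$ is traceless and $\sigma_x\succeq I/(2d)$, so~\eqref{eq:gradient} gives $\Tr GV\le2\sqrt{2ns}\,Rd^{-2/3}$. Averaging over $\xi$, using $\tau\le1$, and dividing by $\Omega$, we obtain
\[
 \Phi\le C\,\frac{R\sqrt{ns}+nR^2}{d^2}=\frac{CR^2n_s}{d^2}.
\]
Lemma~\ref{lem:decode} gives the required lower bound.

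\subsection{A tilt with controlled acceptance probability}

The risk is nonincreasing in $s$, so we may assume $s\le n$. If $s\le nR^2$, then $n_s\le2n$. In this case we use either $\rho$ or the estimator of~\cite{OW}, which never abstains and has expected trace distance $O(d/\sqrt n)$.

Suppose that $nR^2<s\le n$, so that $n_s\le2\sqrt{ns}/R$. Put
\[
 t=\sqrt{ns}/50,\qquad \eta^2=8d^2/(tR).
\]
Then $\eta R\le Cd/\sqrt{n_s}$ and $tR\le s/50$. If $\eta>1$, output $\rho$. Otherwise $s\ge50tR\ge400d^2$, and we use the tilt of Lemma~\ref{lem:block} with $J'=J=\{1,\ldots,d\}$, $b=d$, and $r_i=R/d$. It satisfies $\norm{\theta(U)}_\op\le t$. By~\eqref{eq:blockerror} and the row bound, its estimator has expected trace-norm error at most $5\eta R$ under $\nu_\sigma$. It remains to sample from a law bounded by $2\nu_\sigma$ with acceptance probability at least $e^{-s}$.

Put $m=n/8$ and $\alpha=t/m<1$. Draw $U\sim\nu$ and $N\sim\operatorname{Poisson}(m)$, and abstain if $N>n$. Otherwise measure $N$ copies with $\{(I\pm\theta/t)/2\}$, where $\theta=\theta(U)$, and let $N_\pm$ be the counts. Set
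\[
 \ell=(1+\alpha)^{N_+}(1-\alpha)^{N_-}e^{-\Tr\theta\rho},
\]
and accept $U$ with probability $e^{-s/2}\ell\,\one\{\ell\le e^{s/2}\}$.

For the analysis, define the counts in the same way when $N>n$. Given $U$, they are independent Poisson variables with means $m(1\pm x)/2$, where $x=\Tr(\theta\sigma)/t$. Therefore $\E[\ell\mid U]=e^{\Tr\theta\Delta}$. Under the law $\widetilde\Prb$ obtained by reweighting with $\ell$, the counts are independent Poisson variables with means $m(1\pm x)(1\pm\alpha)/2$. The acceptance probability given $U$ is
\begin{equation}\label{eq:accept}
 e^{-s/2}\,e^{\Tr\theta\Delta}\;\widetilde\Prb\{N\le n,\ \ell\le e^{s/2}\}.
\end{equation}
Under $\widetilde\Prb$ the mean of $N$ is at most $n/4$. Moreover, $\log\ell\le\alpha(N_+-N_-)-\Tr\theta\rho$. The right side has mean
\[
 \Tr\theta\Delta+8t^2/n\le2tR+8t^2/n\le s/4
\]
and variance at most $16t^2/n\le s/100$. The inequalities of Markov and Chebyshev show that the last factor in~\eqref{eq:accept} is at least $1/2$. Hence the conditional law of $U$ is bounded by $2\nu_\sigma$.

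Finally, $\nu$ is symmetric under $U\mapsto-U$, so Jensen's inequality gives $Z(\sigma)\ge e^{-s/2}/2\ge e^{-s}$. We output a state nearest to $\rho+\widehat\Delta'$. Its conditional risk is at most $C\eta R$, which proves Theorem~\ref{thm:tradeoff}.

\subsection{Copy complexity}

We return to a general center and prove Corollary~\ref{cor:copies}. The upper bound follows from Theorem~\ref{thm:main} and Markov's inequality. Rounding up to an integer is harmless, since $R\Lambda\ge d^2R^2\ge\varepsilon^2$.

Conversely, suppose that an $n$-copy procedure reaches accuracy $\varepsilon$ with conditional probability at least $2/3$ throughout the ball. Run it $k$ times and accept only if every run accepts. Conditionally on this event, the outputs are independent and each has the original conditional law. Return an output that lies within $2\varepsilon$ of more than half of the outputs, or $\rho$ if there is none. For a universal $k$, the result is within $3\varepsilon$ of $\sigma$ with conditional probability greater than $19/20$. By~\eqref{eq:problower}, $c\,q_{kn}\le3\varepsilon$. If $c_0<c/3$, the minimum defining $q_{kn}$ cannot equal $R$, and so $n\ge c^2R\Lambda/(9k\varepsilon^2)$.

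\section{Conclusion and future work}

When abstention is unrestricted, the coefficient $\Gamma$ of local tomography is replaced by $R(W+\sqrt W)$ at every center, and collective measurements have only a constant-factor advantage. At the maximally mixed center, an acceptance exponent $s\le n$ is worth about $\sqrt{ns}/R$ additional copies.

Two questions are left open. The first is the acceptance tradeoff at a general center, where the spectral dependence must pass from square roots to cube roots as $s$ grows. The second is the sharp dependence on a small conditional failure probability $\delta$. Repetition gives a multiplicative factor $\log(1/\delta)$, whereas the cost of confidence without abstention is additive~\cite{Li}.

\begin{thebibliography}{99}
\small
\bibitem{Li} Y.~Li, Minimax quantum state tomography in a known trace-distance ball, arXiv preprint, October 2026.
\bibitem{OW} R.~O'Donnell and J.~Wright, Efficient quantum tomography, \emph{STOC}, 2016.
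\bibitem{HHJWY} J.~Haah, A.~W. Harrow, Z.~Ji, X.~Wu, and N.~Yu, Sample-optimal tomography of quantum states, \emph{IEEE Trans. Inf. Theory} 63 (2017).
\bibitem{Fiurasek} J.~Fiur\'a\v sek, Optimal probabilistic estimation of quantum states, arXiv:quant-ph/0606156.
\bibitem{Gendra} B.~Gendra, E.~Ronco-Bonvehi, J.~Calsamiglia, R.~Mu\~noz-Tapia, and E.~Bagan, Beating noise with abstention in state estimation, arXiv:1205.5479.
\bibitem{RLW} B.~Regula, L.~Lami, and M.~M. Wilde, Postselected quantum hypothesis testing, arXiv:2209.10550.
\bibitem{CYY} G.~Chiribella, Y.~Yang, and A.~C.-C. Yao, Quantum replication at the Heisenberg limit, arXiv:1304.2910.
\bibitem{JA} J.~H. Jenne and D.~R.~M. Arvidsson-Shukur, Quantum learnability is arbitrarily distillable, arXiv:2104.09520.
\bibitem{CFJC} J.~Combes, C.~Ferrie, Z.~Jiang, and C.~M. Caves, Quantum limits on post-selected, probabilistic quantum metrology, arXiv:1309.6620.
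\bibitem{CHLLS} S.~Chen, B.~Huang, J.~Li, A.~Liu, and M.~Sellke, When does adaptivity help for quantum state learning?, \emph{FOCS}, 2023.
\bibitem{ADLY} J.~Acharya, A.~Dharmavarapu, Y.~Liu, and N.~Yu, Pauli measurements are not optimal for single-copy tomography, \emph{STOC}, 2025.
\bibitem{NZ} A.~Nayak and X.~Zhou, Optimal low-rank quantum state tomography with bounded-sample joint measurements, arXiv:2609.10514.
\bibitem{Stein} C.~Stein, \emph{Approximate Computation of Expectations}, IMS Lecture Notes, 1986.
\bibitem{MT} F.~McSherry and K.~Talwar, Mechanism design via differential privacy, \emph{FOCS}, 2007.
\bibitem{KO} M.~S. Keane and G.~L. O'Brien, A Bernoulli factory, \emph{ACM Trans. Model. Comput. Simul.} 4 (1994).
\bibitem{Latala} R.~Lata\l a, Some estimates of norms of random matrices, \emph{Proc. Amer. Math. Soc.} 133 (2005), 1273--1282.
\end{thebibliography}
\end{document}
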